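# Reducing Games with Possibly Unaware Players to Standard Games with the Same Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Rêgo reduce a game with awareness to a standard extensive game with a separate player for each view that a player may hold. Their reduction preserves Nash equilibrium but not sequential equilibrium. We give a reduction that adds no players and preserves both. For every game with awareness in which nature's moves have positive probability, we construct a standard game with perfect recall and the same players whose Nash and sequential equilibrium strategies restrict to exactly the generalized ones. If there are finitely many augmented games, the standard game has polynomial size and also preserves quasi-perfect equilibrium. If, in addition, there are two players and the data are rational, it follows that a rational generalized quasi-perfect equilibrium exists and that finding one is PPAD-complete. Our correspondence need not be one-to-one. For Nash equilibrium alone, it can be made one-to-one whenever the number of players is not two. With two players, no finite standard game achieves this in general.

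**Keywords:** Foundations of game theory, awareness, sequential equilibrium, equilibrium computation.

## 1 Introduction

Standard game theory owes much of its reach to translations. Harsanyi [1967] turned games of incomplete information into ordinary games with the same players, which made the ordinary solution concepts and algorithms available for them. It is natural to ask for a similar translation when players may be unaware of some moves.

Halpern and Rêgo [2014] (HR from now on) describe such a situation by a *game with awareness*. This is a countable collection of game trees, together with a specification of which tree the mover at each node takes to be the true one. Their main theorem puts the generalized Nash equilibria of a game with awareness in one-to-one correspondence with the Nash equilibria of a standard game $\Gamma^\nu$, in which nature selects one of the trees. This translation has two shortcomings.

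The first is that $\Gamma^\nu$ has a player for every pair consisting of an original player and a view. A two-player game may thus become a game with infinitely many players.

To see why the copies of a player cannot simply be merged, consider the following game. Player 2 secretly picks $\ell$, $u$, or $d$, and always gets 0. Player 1 plays $L$ or $R$, and after $R$ she plays $U$ or $D$. She gets 1 if her last move matches 2's choice, and 0 otherwise. Initially neither player is aware of $D$, but player 1 becomes aware of it if she plays $R$. Suppose that $\ell$ is slightly more likely than $u$, and $d$ is much more likely than either. Then player 1 should play $L$. A merged player, who counts her payoffs in both views, plays $R$ in order to exploit a discovery that she cannot foresee.

The second shortcoming is that the correspondence fails for sequential equilibrium. An information set of $\Gamma^\nu$ may contain nodes from trees that its owner does not consider possible. If her beliefs concentrate on those nodes, every move is sequentially rational. HR noted the failure and suggested that a more refined construction might handle sequential equilibrium. Rêgo and Halpern [2012] kept $\Gamma^\nu$ and changed the solution concept. They showed that generalized sequential equilibria correspond to its *conditional* sequential equilibria, a notion introduced for this purpose. As far as we know, theirs is the strongest previous result of this kind.

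We remove both shortcomings at once. Assuming, as Rêgo and Halpern do, that nature's moves have positive probability, we construct a standard game with the original players and some additional information sets. Discarding the additional information sets maps its Nash equilibria onto the generalized Nash equilibria, and its ordinary sequential equilibria onto the generalized sequential equilibria. For a finite collection of trees, the construction takes polynomial time and preserves quasi-perfect equilibrium as well. Results that depend on there being exactly two players then carry over to games with awareness.

The main difficulty is that a move can be off the equilibrium path in its owner's view and on the path in someone else's. We let an *advisor* choose the move in a copy of the owner's view. The advice must then be read, but reading it adds nodes to the advisor's information set, and these may again capture her beliefs. We arrange that the reader moves only by mistake, and that in equilibrium such mistakes cannot be infinitely more likely than the nodes the advisor cares about.

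Section 2 reviews the model, and Section 3 characterizes the solution concepts in terms of regret. Section 4 contains the construction and the main theorem. Section 5 asks when a correspondence can be one-to-one. Related work is discussed in Section 6 and open questions in Section 7. Proofs are in the appendix.

## 2 Games with awareness

A game with awareness is a tuple $\Gamma^*=(\mathcal G,\Gamma^m,\mathcal F)$ with a finite set $N$ of $n$ players. Here $\mathcal G$ is a countable set of finite extensive games, called *augmented games*, and $\Gamma^m\in\mathcal G$ is the modeler's game. If $i$ moves at history $h$ of $\Gamma^+\in\mathcal G$, then $\mathcal F(\Gamma^+,h)$ is a pair $K=(\Gamma_K,I_K)$. It consists of the game that $i$ believes is being played and an $i$-information set of that game.

We call $K$ the *label* of $h$ and $\Gamma_K$ its *view*. Let $M_K$ be the set of moves at $I_K$, let $\mathcal K_i$ be the set of $i$'s labels, and let $\mathcal K=\bigcup_i\mathcal K_i$. A history is *playable* if every move made along it at a label $K$ belongs to $M_K$. Player $i$'s *record* along a history is the list of pairs (label, move) describing her moves in it.

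We use only three consequences of HR's consistency conditions.

- **P1.** The moves in $M_K$ are available wherever the label is $K$. The histories of $\Gamma_K$ labeled $K$ are exactly those in $I_K$, and at least one of them is playable.
- **P2.** If $K\in\mathcal K_i$, then $i$ has the same record along all histories labeled $K$, in all augmented games. We call it the *past* of $K$ and denote it by $s(K)$.
- **P3.** If $K\in\mathcal K_i$, and $i$ moves at a history of $\Gamma_K$ that extends one in $I_K$, then the label of that history has view $\Gamma_K$.

The first sentence of P1 is presupposed by HR's definition of expected payoff. The rest of P1 follows from their conditions C4, C7, and C9.

For P2, condition C8 says that the *set* of pairs in the record depends only on $K$. This set does not mention $K$, as we see from a shortest history in $I_K$. So no label repeats along a history, and the position of a label in a record is determined by the size of its own set. Hence the order is determined too.

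For P3, conditions A7 and C2 imply that $i$'s awareness level is constant in $\Gamma_K$ from $I_K$ on, so C5 applies.

The same arguments cover HR's games with awareness of unawareness. They also cover their games without common knowledge, using C12 for P3 when A7 is dropped.

We write $L\succeq K$ if $L$ and $K$ have the same owner and view, and either $L=K$ or $K$ occurs in $s(L)$. By P3, the entries of $s(K)$ with view $\Gamma_K$ form a final segment of $s(K)$.

Throughout, we assume that every move of nature has positive probability.

## 3 Generalized equilibria and regret

### 3.1 Solution Concepts

A *generalized strategy profile* $\sigma$ assigns a distribution $\sigma_K$ on $M_K$ to each label. The *local strategy* $\sigma_{i,\Gamma'}$ consists of the $\sigma_K$ with $K\in\mathcal K_i$ and $\Gamma_K=\Gamma'$. Convergence of profiles means convergence at each label. A move $m$ is *used* at $K$ if $\sigma_K(m)>0$. Let $[K]$ be the product of the probabilities of the moves in $s(K)$, and let $[Km]=[K]\sigma_K(m)$.

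**Definition 3.1.**

(a) $\sigma$ is a *generalized Nash equilibrium* if each local strategy $\sigma_{i,\Gamma'}$ maximizes $i$'s expected payoff in $\Gamma'$, given all the other local strategies.

(b) $\sigma$ is a *generalized sequential equilibrium* if there are completely mixed profiles $\sigma^k\to\sigma$ such that the following holds for each $i$ and $K\in\mathcal K_i$. The conditional distributions that the $\sigma^k$ induce on $I_K$ in $\Gamma_K$ converge to a belief $\mu_K$. Given $\mu_K$ and the rest of $\sigma$, the local strategy $\sigma_{i,\Gamma_K}$ maximizes $i$'s expected payoff in $\Gamma_K$ from $I_K$ on.

(c) For finite $\mathcal G$, $\sigma$ is a *generalized quasi-perfect equilibrium* if there are completely mixed $\sigma^k\to\sigma$ such that, for all $i$, $K\in\mathcal K_i$, and $k$, the local strategy $\sigma_{i,\Gamma_K}$ is optimal in $\Gamma_K$ against $\sigma^k_{-i}$, conditional on $I_K$.

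Part (a) is due to HR, and part (b) to Rêgo and Halpern [2012]. Part (c) is the analogous version of the definition of van Damme [1984]. We identify a sequential equilibrium with its strategy profile. A finite standard game with perfect recall is the special case with one view.

### 3.2 Regret

Fix $K\in\mathcal K_i$. For a playable history $h$ of $\Gamma_K$, let $\pi_{-i}(h)$ be the product of the probabilities of the moves made in $h$ by nature and the other players. Let $\pi_K(h)$ be the product of the probabilities of $i$'s moves from $K$ on. Define

$$R_K=\sum_{h\in I_K}\pi_{-i}(h),\qquad U_K=\sum_z u_i(z)\,\pi_{-i}(z)\,\pi_K(z),$$

where $h$ is playable and $z$ ranges over the playable runs of $\Gamma_K$ through $I_K$. We call $R_K$ the *reach* of $K$.

The *value* $Q_{Km}$ of move $m$ is the maximum of $U_K$ over the strategies of $i$ that play $m$ at $K$. Let $V_K=\max_mQ_{Km}$. The *regret* of $m$ is $r_{Km}=V_K-Q_{Km}$. Reach, value, and regret are continuous functions of $\sigma_{-i}$ alone.

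**Lemma 3.2.** *A profile $\sigma$ is*

*(a) a generalized Nash equilibrium iff $[Km]\,r_{Km}(\sigma)=0$ for all $K$ and $m$;*

*(b) a generalized sequential equilibrium iff there are completely mixed $\sigma^k\to\sigma$ such that $r_{Km}(\sigma^k)/R_K(\sigma^k)\to0$ whenever $\sigma_K(m)>0$;*

*(c) for finite $\mathcal G$, a generalized quasi-perfect equilibrium iff there are completely mixed $\sigma^k\to\sigma$ such that $r_{Km}(\sigma^k)=0$ whenever $\sigma_K(m)>0$.*

Thus (c) implies (b). Since $R_K\le1$, condition (b) implies that every used move has zero regret at $\sigma$, and hence implies (a).

## 4 A standard game with the same players

A *standard extension* of $\Gamma^*$ is a standard extensive game with perfect recall and player set $N$ in which the labels $K\in\mathcal K_i$ are identified with distinct information sets of $i$, with move sets $M_K$. A behavioral profile $\tau$ of an extension *restricts* to the generalized profile $(\tau_K)_{K\in\mathcal K}$.

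As in $\Gamma^\nu$, we allow nature countably many initial moves. Sequential equilibrium is defined as in Kreps and Wilson [1982], with strategies and beliefs required to converge at each information set.

### 4.1 Describing Games by Their Payoffs

We start with countably many *decisions*. Each decision $D$ has an owner, a finite set of moves, and a past $s(D)$, which is a finite list of pairs (decision, move). A *scene* is a finite list of such pairs in which, for each entry $(D,m)$, the earlier entries with the same owner form exactly $s(D)$. A *term* consists of a scene, a real coefficient, and a player to be paid.

Take countably many terms $t=1,2,\dots$, with coefficients satisfying $\sum_t|c_t|<\infty$, such that every decision occurs in some term. They define a *scene game*:

1. Nature secretly selects term $t$ with probability $\lambda_t$ proportional to $|c_t|+2^{-t}$.
2. The decisions in its scene are made in order.
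3. As soon as someone departs from the listed move, the game ends with zero payoffs. If nobody does, the player to be paid gets $c_t/\lambda_t$ and the others get 0.

The information sets are the decisions. This game has perfect recall and bounded payoffs. A player's expected payoff is the sum, over her terms, of the coefficient times the probabilities of the listed moves.

We can therefore write terms as monomials. We let $[D]$ and $[Dm]$ stand for the lists $s(D)$ and $s(D)\cdot(D,m)$, as well as for their probabilities. A product of brackets with different owners stands for the concatenation of the lists *in the order written*. The order does not affect expected payoffs, but it does affect beliefs.

A decision $D$ is *anchored* if there is a scene containing it such that the other players' entries preceding $D$ in that scene precede $D$ in every scene containing it. It is *open* if some scene has no other player's entry before $D$. An open decision is anchored, and its reach is bounded away from 0. Here reach, value, and regret are defined as in Section 3.2, with the whole game as the only view.

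**Lemma 4.1.** *Parts (a) and (b) of Lemma 3.2 also characterize the Nash and sequential equilibria of a scene game in which every decision is anchored or occurs in finitely many terms.*

### 4.2 The Construction

Assume that $n\ge2$; the case $n=1$ is treated in the appendix. By positive affine transformations, we can take the payoffs in every augmented game to lie in $[1,2]$. Then

$$R_K\le Q_{Km}\le 2R_K.\tag{1}$$

For each player $i$, fix a player $i'\ne i$. Let $\eta_K=1/(4|M_K|)$. Every label $K$ is a decision with past $s(K)$. Other decisions have empty past unless we say otherwise. A *switch* is a decision with moves 0 and 1.

The first three components below are common to all cases. In describing them, we fix $K\in\mathcal K_i$.

**Advisors.** Give $i$ a fresh copy of each label $L\succeq K$. Its past is the copy of the part of $s(L)$ from $K$ on. The copy of $K$ itself is the *advisor* $A_K$, and $a_K$ denotes its distribution.

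For each playable run $z$ of $\Gamma_K$ through $I_K$, there is an *advice term* paying $i$. Its scene lists the players' labels and moves along $z$, except that $i$'s entries before $K$ are deleted and her remaining labels are replaced by their copies. Its coefficient is $u_i(z)$ times the probabilities of nature's moves in $z$.

**Tests.** Let $G$ and $G'$ be decisions of $i$ with empty past and the same moves. A *test of $G$ against $G'$*, with tolerance $\delta>0$ and stake $B>0$, uses a decision $T$ of $i'$, the *tester*. The tester can pass, or challenge a move $m$ of $G$. The terms are

$$B\sum_m[Tm]\big([Gm]-[G'm]-\delta\big)\ \text{ to } i',\qquad -\sum_m[Tm][Gm]\ \text{ to } i.$$

**Flags.** Player $i$ has a *report* $G_K$, specified below, with distribution $g_K$. For each $m\in M_K$, player $i'$ has a switch $F_{Km}$, the *flag* on $m$. The terms are

$$\big(2\eta_K-[G_Km]\big)[F_{Km}1]\ \text{ to } i',\qquad -[Km][F_{Km}1]\ \text{ to } i.$$

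We call the last term a *penalty*. Thus $i$ is penalized for making a move at $K$ that her report makes too rarely.

It remains to connect the report to the advisor. We use *relays* if $n=2$ and $\mathcal G$ is finite, and *alarms* otherwise.

**Relays.** Fix a playable $h\in I_K$. Let $s_0,\dots,s_d$ be the prefixes of the record of $i'$ along $h$, with $s_0$ empty, and write $[s_e]$ for their probabilities.

Give $i$ decisions $G^0,\dots,G^{d-1}$ with moves $M_K$, also called reports. Put $G^d=A_K$ and $G_K=G^0$. For $1\le e\le d$, test $G^{e-1}$ against $G^e$, using a tester with past $s_e$, tolerance $\delta=\eta_K/(2d)$, and stake $(|\mathcal K|+1)/\delta$. In this way the advice is carried back to the root one move at a time.

**Alarms.** Give $A_K$ an extra move, written "$!$". Let $G_K$ be a new decision of $i$ with moves $M_K\cup\{!\}$. Test $G_K$ against $A_K$, using a tester $T_K$ with empty past, tolerance $\eta_K$, and stake 1. Also pay $i$

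$$\sum_m[T_Km][A_K!],$$

where $m$ ranges over the challenges. The advisor now prefers $!$ when a challenge is too likely relative to $R_K$.

Say that $K$ is *alarmed* if $g_K(!)>\eta_K$. We want an alarm to force all the other players to mix completely. For this purpose, each label $L\in\mathcal K_j$ has finitely many *floors*. A floor is a quantity $\theta<1/|M_L|$ that depends on the profile.

- If $\mathcal G$ is finite, so that $n\ge3$, there is a floor $\theta=(g_K(!)-\eta_K)/|M_L|$ for each $i\ne j$ and $K\in\mathcal K_i$. We write $[L]\theta$ as $[L]([G_K!]-\eta_K)/|M_L|$. This floor is enforced by a player other than $i$ and $j$.

- If $\mathcal G$ is infinite, there is a single floor, enforced by $j'$. For each $K\notin\mathcal K_j$ and integer $q\ge1$, give $j$ a switch $X_{LKq}$ with past $s(L)$. Pay $j$
$$\epsilon_{Kq}[X_{LKq}1]\big([G_K!]-\eta_K-1/q\big),$$
where the $\epsilon_{Kq}$ are positive and sum to less than $1/|M_L|$. The floor is $\theta=\sum\epsilon_{Kq}\tau_{X_{LKq}}(1)$, and we write $[L]\theta$ as $\sum\epsilon_{Kq}[X_{LKq}1]$.

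For each floor $\theta$ of $L$ and each $b\in M_L$, the enforcing player has a switch $Y_{\theta b}$ and is paid

$$\big([L]\theta-[Lb]\big)[Y_{\theta b}1]+0\cdot[L][Y_{\theta b}1].$$

The term with coefficient 0 makes $Y_{\theta b}$ anchored. Player $j$ is paid the *subsidy* $3[Lb][Y_{\theta b}1]$.

**Weights.** Multiply all the terms introduced for a label $K$, including those for its floors, by a weight $w_K>0$. With relays, $w_K=1$.

With alarms, enumerate the labels $K_1,K_2,\dots$ so that each comes after those in its past. Let $C_K\ge1$ bound the sum of the absolute coefficients of the terms introduced for $K$. Put $w_{K_1}=1$ and $w_{K_{p+1}}=w_{K_p}/(10C_{K_{p+1}})$. Then the weighted absolute coefficients of all labels after $K$ sum to at most $w_K/9$.

Let $\Gamma^\sharp$ be the resulting scene game.

**Theorem 4.2.** *Every game with awareness $\Gamma^*$ in which nature's moves have positive probability has a standard extension $\Gamma^\sharp$, with the same players and bounded payoffs, such that*

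*(a) restriction maps the Nash equilibria of $\Gamma^\sharp$ onto the generalized Nash equilibria of $\Gamma^*$;*

*(b) restriction maps the sequential equilibria of $\Gamma^\sharp$ onto the generalized sequential equilibria of $\Gamma^*$;*

*(c) if $\mathcal G$ is finite, then $\Gamma^\sharp$ is finite, and restriction maps its quasi-perfect equilibria onto the generalized quasi-perfect equilibria of $\Gamma^*$. If the payoffs and nature's probabilities are also rational, $\Gamma^\sharp$ can be computed in polynomial time.*

We can now import results about finite standard games with perfect recall and rational data.

- With two players, the algorithm of Miltersen and Sørensen [2010] finds an exact, rational quasi-perfect equilibrium, and places that problem in PPAD (see also Etessami [2021]).
- Finding a Nash equilibrium of a two-player game is PPAD-hard [Chen, Deng, and Teng 2009].
- With three or more players, it is $\mathrm{FIXP}_a$-complete to find a profile within a given $\ell_\infty$ distance of a Nash, sequential, or quasi-perfect equilibrium [Etessami 2021].

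Since a standard game is itself a game with awareness, Theorem 4.2 gives the following.

**Corollary 4.3.** *Consider games with awareness with finite $\mathcal G$, rational payoffs, and positive rational probabilities for nature.*

*(a) Every such two-player game has a generalized quasi-perfect equilibrium with rational probabilities. Computing an exact generalized Nash, sequential, or quasi-perfect equilibrium of such a game is PPAD-complete.*

*(b) With three or more players, finding a profile within a given $\ell_\infty$ distance of an equilibrium of any one of these kinds is $\mathrm{FIXP}_a$-complete.*

The two-player results cannot be applied to $\Gamma^\nu$, which has three players even in the example of the introduction.

## 5 One-to-one correspondences

An equilibrium of $\Gamma^*$ may be the restriction of several equilibria of $\Gamma^\sharp$. For Nash equilibrium alone, a different construction gives a one-to-one correspondence, like HR's, without adding players. The exception is the two-player case.

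**Theorem 5.1.**

*(a) If $n\ne2$, then $\Gamma^*$ has a standard extension for which restriction is a bijection from the Nash equilibria to the generalized Nash equilibria. It has polynomial size if $\mathcal G$ is finite.*

*(b) There is a two-player game with awareness, with $|\mathcal G|=2$, for which no finite standard extension has this property.*

Thus "onto" cannot be strengthened to "one-to-one and onto" in Theorem 4.2(a) while keeping the finiteness in part (c).

## 6 Related Work

The closest results are those of HR and of Rêgo and Halpern [2012], described in the introduction. Letting nature choose among subjective games, and paying a player only in her own view, are HR's ideas. Our reduction differs from theirs in three respects.

- It keeps the set of players.
- It preserves the ordinary notion of sequential equilibrium.
- It has auxiliary information sets and payoffs. It reproduces equilibrium behavior, and the original payoffs must be computed from that behavior.

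For games with a single simultaneous move, Sasaki [2016] and Feinberg [2021] study translations into games of incomplete information. In that setting, views do not change during play and there are no off-path beliefs. Properties P2 and P3 have counterparts in the model of Heifetz, Meier, and Schipper [2013], for which Foo and Schipper [2026] prove a version of Kuhn's theorem.

Several of our tools are standard. The brackets are the realization weights of the sequence form [von Stengel 1996]. Lemma 3.2 adapts the one-shot deviation principle [Hendon, Jacobsen, and Sloth 1996] and the characterization of sequential equilibrium by approximate best responses [Kreps and Wilson 1982]. It uses counterfactual values in the style of Zinkevich et al. [2007].

Auxiliary moves that compare, copy, and multiply probabilities appear in Bubelis [1979] and in Daskalakis, Goldberg, and Papadimitriou [2009]. Theorem 5.1(a) is an application of their method. Those devices operate on the equilibrium path, whereas relays and alarms transmit choices made off it.

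Levy [2016] and Vigeral and Viossat [2016] show that every nonempty compact semialgebraic subset of a cube is a projection of the set of Nash equilibria of a finite game. Their constructions add players and concern Nash equilibrium only.

## 7 Conclusion

We have shown that, when nature's moves have positive probability, the Nash and sequential equilibrium behavior in a game with awareness can be reproduced exactly in one standard game among the same players. Several questions remain open.

- Is there a polynomial-size extension with the same players that also preserves Selten's perfect equilibrium? Our advisors plan with private copies of their later moves, so they do not take their owner's later mistakes into account.
- With three or more players, can a single extension be one-to-one on Nash equilibria and also preserve sequential equilibrium?
- Our weights can be exponentially small. Is there a construction that preserves approximate sequential equilibria with only a polynomial loss in accuracy?

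## A Proofs

### Proof of Lemma 3.2

Fix $K\in\mathcal K_i$. Call $L\succeq K$ a *child* of $(K,m)$ if $s(L)=s(K)\cdot(K,m)$. By P1–P3, on a playable run of $\Gamma_K$ that takes $m$ at $I_K$, player $i$ either never moves again or next moves at a child of $(K,m)$. Every playable run through a child arises in this way. Hence

$$U_K=\sum_m\sigma_K(m)\Big(c_{Km}+\sum_{L\text{ child of }(K,m)}U_L\Big),$$

where $c_{Km}$ does not depend on $\sigma_i$.

Different children involve disjoint sets of $i$'s labels, so $Q_{Km}=c_{Km}+\sum_LV_L$. The *loss* $\Delta_K=V_K-U_K$ therefore satisfies

$$\Delta_K=\sum_m\sigma_K(m)\Big(r_{Km}+\sum_{L\text{ child of }(K,m)}\Delta_L\Big).\tag{2}$$

Iterating gives

$$\Delta_K=\sum_{L\succeq K}\ \sum_{b\in M_L}\pi_K(Lb)\,r_{Lb},\tag{3}$$

where $\pi_K(Lb)$ is the product of the probabilities in $s(L)\cdot(L,b)$ from $K$ on.

For (a), fix a view $\Gamma'$ of $i$. Her expected payoff in $\Gamma'$ is $c+\sum_K[K]U_K$, where $K$ ranges over her labels with view $\Gamma'$ that have no label with that view in their past. Neither $c$ nor these weights $[K]$ depend on $\sigma_{i,\Gamma'}$. The $U_K$ depend on disjoint parts of $\sigma_{i,\Gamma'}$. So this local strategy is optimal iff $[K]\Delta_K=0$ for each such $K$. Now apply (3).

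For (b), take completely mixed $\sigma^k\to\sigma$. By P2, the conditional probability of a playable $h\in I_K$ is $\pi_{-i}(h)/R_K$. Passing to a diagonal subsequence, we may assume that all these beliefs converge. Then $U_K(\cdot,\sigma^k_{-i})/R_K(\sigma^k)$ converges uniformly to $i$'s conditional payoff under the limiting belief. Thus sequential rationality at $K$ is equivalent to

$$\Delta_K(\sigma_i,\sigma^k_{-i})/R_K(\sigma^k)\to0.$$

By (2), this implies the stated condition at $K$. Conversely, the stated condition at all labels implies it by (3), since $R_L\le R_K$ for $L\succeq K$.

For (c), the definition says that $\Delta_K(\sigma_i,\sigma^k_{-i})=0$ for all $i$, $K\in\mathcal K_i$, and $k$. Again apply (3). ∎

### Proof of Lemma 4.1

Only the infinite sums need attention. For a decision $E$, let $c(E)$ be the sum of $|c_t|$ over the terms containing $E$. The loss and the regrets at $E$ are at most $2c(E)$.

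A scene contains at most one decision of a given player with a past of given length. Hence the sums in (2) converge absolutely. After $p$ iterations, the remainder is at most twice the sum of $|c_t|$ over scenes of length greater than $p$, which tends to 0. This gives (3) and part (a).

For (b), the earlier proof applies to a decision that occurs in finitely many terms. Suppose instead that $D$ is anchored, and take completely mixed $\tau^k\to\tau$. Let $\phi^k$ be the product of the probabilities of the other players' entries that always precede $D$.

After division by $\phi^k$, the contribution of term $t$ to $R_D(\tau^k)$ converges and is at most $\lambda_t$. For the anchoring term, it equals a constant $\lambda>0$. So the beliefs at $D$ converge in total variation. Since payoffs are bounded, the conditional payoffs converge uniformly.

For $E\succeq D$, the loss and the regrets at $E$ are at most $2\phi^kc(E)$, while $R_D(\tau^k)\ge\lambda\phi^k$. After division by $R_D(\tau^k)$, the preceding bounds on the sums and the remainder therefore hold uniformly in $k$, up to a factor $1/\lambda$. We may thus take limits term by term in (3), and the proof of Lemma 3.2(b) applies. ∎

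### Proof of Theorem 4.2

If $n=1$, the regrets and reaches in $\Gamma^*$ are constants. Use the labels as the only decisions, with terms $-w_Kr_{Km}[Km]$, where the positive weights make the coefficients summable. Every label has a move with zero regret, so the regrets in this game are $w_Kr_{Km}$. The lemmas give all three correspondences, and restriction is a bijection.

Now let $n\ge2$. With alarms, advisors and the other copies occur in finitely many terms, the switches $Y_{\theta b}$ are anchored, and all remaining decisions are open. With relays, the game is finite. So Lemma 4.1 applies. For finite $\mathcal G$ and rational data, the number of terms, their lengths, and the bit lengths of their coefficients are polynomially bounded, and the construction takes polynomial time.

Let $\tau$ be a profile of $\Gamma^\sharp$ with restriction $\sigma$. From here on, $Q$, $V$, $r$, and $R$ refer to $\Gamma^*$. With alarms, let $t_K$ be the probability that $T_K$ challenges. The following facts can be read off the terms.

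- **F1.** At $A_K$, a move $m\in M_K$ has value $w_KQ_{Km}(\sigma)$, and $!$ has value $w_Kt_K$. At the copy of $L\succ K$, a move $b$ has value $w_KQ_{Lb}(\sigma)$.

- **F2.** The contribution of the advice terms to the reach of the copy of $L\succeq K$ lies between two positive constant multiples of $R_L(\sigma)$. Indeed, both quantities are positive combinations of the same finitely many monomials. Among the copies, only $A_K$ occurs in other terms. These add at most $t_K$ to its reach with alarms, and at most $[s_d]=O(R_K(\sigma))$ with relays.

- **F3.** With alarms, the value in $\Gamma^\sharp$ of move $b$ at label $L$ is
$$w_L\Big(-\tau_{F_{Lb}}(1)+3\sum_\theta\tau_{Y_{\theta b}}(1)+e\Big),\qquad |e|\le1/9.$$
This holds because every other term that contains $L$ and pays its owner was introduced for a label with $L$ in its past.

#### From equilibria of $\Gamma^\sharp$ to equilibria of $\Gamma^*$

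Let $\tau$ be a Nash equilibrium. If it is sequential, let $\tau^k$ be a sequence as in Lemma 3.2(b), with restrictions $\sigma^k$. Call a decision $D$ *active* if $[D]>0$ or $\tau$ is sequential. At an active decision, every used move has zero regret. The main task is to prove:

$$\text{if a label $L$ is active and }\sigma_L(b)>0,\text{ then }a_L(b)>0.\tag{$*$}$$

**Step 1: testers pass.** We claim that a tester $T$ with $[T]>0$ passes with probability 1. If $\tau$ is sequential, so does every relay tester whose past ends in a used move.

Suppose that such a $T$ tests $G$ against $G'$ and challenges $m$ with positive probability. Since $T$ is active, $\tau_G(m)\ge\tau_{G'}(m)+\delta>0$. Some $m'$ has $\tau_G(m')\le\tau_{G'}(m')$, and this move is never challenged.

Under any profile, the regret of $m$ at $G$ is at least $w_K([Tm]-[Tm'])$. If $[T]>0$, this is positive at $\tau$. That is a contradiction, since $G$ has empty past and uses $m$.

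In the remaining case, $T$ has past $s_e=s_{e-1}\cdot(L,b)$ with $\sigma_L(b)>0$, and $G=G^{e-1}$. Every scene containing $G$ has $s_{e-1}$ before it, so the reach of $G$ is at most $[s_{e-1}]$. The ratio of regret to reach under $\tau^k$ is therefore at least

$$\sigma^k_L(b)\big(\tau^k_T(m)-\tau^k_T(m')\big).$$

This has a positive limit, again a contradiction.

**Step 2: reports follow advisors.** We show that

$$g_K(m)\le a_K(m)+\eta_K\quad\text{for every move $m$ of }G_K.\tag{4}$$

With alarms, this holds because passing is optimal for $T_K$.

With relays, consider the part of the payoff of $i'$ consisting of his penalties and the terms paid for his challenges. Among his decisions, this part involves only his labels and testers, and the rest of his payoff involves none of these. By Step 1, this part is at most 0 at $\tau$.

Suppose that $\tau_{G^{e-1}}(m)-\tau_{G^e}(m)>2\delta$. Then $i'$ could play along $s_e$, challenge $m$ in this test, and pass in all other tests. He would gain more than $|\mathcal K|+1$ from the challenge and pay at most $|\mathcal K|$ in penalties. This would be a profitable deviation. So each of the $d$ differences is at most $2\delta$, and summing them gives (4).

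It follows from (4) that if $a_K(m)=0$ for some $m\in M_K$, then the flag on $m$ plays 1.

**Step 3: no label is alarmed.** This step concerns alarms only. Suppose that $K\in\mathcal K_i$ is alarmed. We show that every label $L$ of every player $j\ne i$ has $[L]>0$ and is completely mixed, by induction on the length of its past.

The induction hypothesis gives $[L]>0$. Some floor $\theta$ of $L$ is then positive. For finite $\mathcal G$ this is immediate. For infinite $\mathcal G$, the switch $X_{LKq}$ is active and plays 1 when $q$ is large.

Suppose that $\sigma_L(b)=0$. Then $Y_{\theta b}$ plays 1, so by F3 the value of $b$ is at least $w_L(2-1/9)$. A most likely move $b'$ has probability at least $1/|M_L|$, which exceeds every floor. So all its subsidy switches play 0, and its value is at most $w_L/9$. Since $b'$ is used, this is a contradiction, and the induction is complete.

By P1 and the positivity of nature's probabilities, we now have $R_K(\sigma)>0$. Step 1 gives $t_K=0$. By F1 and (1), $a_K(!)=0$. Then (4) gives $g_K(!)\le\eta_K$, contradicting the alarm.

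Consequently, in both constructions, each label $L$ has a move $b'\in M_L$ with $g_L(b')\ge3/(4|M_L|)>2\eta_L$. The flag on this move plays 0.

**Step 4: proof of $(*)$.** Let $L$ be active and $\sigma_L(b)>0$. Suppose that $a_L(b)=0$, so that the flag on $b$ plays 1.

With alarms, Step 3 implies that every floor of $L$ is at most 0. (For infinite $\mathcal G$, the switches $X_{LKq}$ are active and so play 0.) Under any profile, the regret of 1 at $Y_{\theta b}$ is

$$w_L[L]\max(0,\sigma_L(b)-\theta),$$

and the reach of this switch is at most $[L]$. If $[L]>0$, the regret is positive at $\tau$. If $\tau$ is sequential, its ratio to the reach is bounded away from 0 for large $k$. In either case $Y_{\theta b}$ plays 0.

By F3, the value of $b$ is at most $-8w_L/9$. A move whose flag plays 0 has value at least $-w_L/9$. This contradicts the use of $b$.

With relays, (3) shows that the loss at $L$ in $\Gamma^\sharp$ is 0. The owner of $L$ can secure 0 from $L$ on, by passing in every test and choosing moves whose flags play 0. Under $\tau$, every tester that she reaches from $L$ with positive probability passes, by Step 1. Her continuation payoff therefore consists of penalties alone, and it is negative because she uses $b$. This is again a contradiction, and $(*)$ is proved.

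**Step 5: the restriction is an equilibrium.** If $[Km]>0$, then $a_K(m)>0$ by $(*)$. Hence $r_{Km}(\sigma)=0$ by F1, and $\sigma$ is a generalized Nash equilibrium.

Suppose that $\tau$ is sequential and $\sigma_K(m)>0$. By $(*)$, the advisor uses $m$, so its regret for $m$ under $\tau^k$ is $o(1)$ times its reach. By F1, this regret is at least $w_Kr_{Km}(\sigma^k)$. It therefore suffices to show that the advisor's reach is $O(R_K(\sigma^k))$.

With relays, this is F2. With alarms, F1, F2, and (1) give

$$t_K^k-2R_K(\sigma^k)\le o(1)\big(R_K(\sigma^k)+t_K^k\big).$$

Thus $t_K^k\le5R_K(\sigma^k)$ for large $k$, and F2 gives the bound. Hence $\sigma$ is a generalized sequential equilibrium.

If $\mathcal G$ is finite and $\tau$ is quasi-perfect, take $\tau^k$ as in Lemma 3.2(c). The advisor's regret for $m$ is then exactly 0, so $r_{Km}(\sigma^k)=0$. Hence $\sigma$ is generalized quasi-perfect.

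#### From equilibria of $\Gamma^*$ to equilibria of $\Gamma^\sharp$

**Nash equilibrium.** Let $\sigma$ be a generalized Nash equilibrium. Put $\sigma'_K=\sigma_K$ if every move used at $K$ has zero regret. Otherwise, let $\sigma'_K$ be any move with zero regret; this case arises only if $[K]=0$. Let $S_K$ be the support of $\sigma'_K$. Extend $\sigma$ to $\tau$ as follows.

- The advisor and all reports for $K$ are uniform on $S_K$.
- A copy of $L\succ K$ plays $\sigma'_L$.
- All testers pass, and all switches $X$ and $Y$ play 0.
- The flag $F_{Km}$ plays 0 if $m\in S_K$, and 1 otherwise.

By F1, advisors and copies use only moves with zero regret. Reports are indifferent. Testers and the switches $X$ strictly prefer their moves. So do flags, since $g_K(m)$ is either 0 or at least $4\eta_K$. All floors are at most 0, so 0 is optimal for each switch $Y$.

At a label $K$, the moves in $S_K$ have value 0 and the others have value $-w_K$. Since $\sigma_K=\sigma'_K$ when $[K]>0$, the profile $\tau$ is a Nash equilibrium.

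**Sequential equilibrium.** Suppose that $\sigma$ is generalized sequential, with sequence $\sigma^k$. Then $\sigma'=\sigma$, so every move used by $\tau$ has zero regret at $\tau$.

Choose completely mixed $\tau^k\to\tau$ extending $\sigma^k$ in which each tester gives all its challenges the same probability. With alarms, also require $t^k_K\le R_K(\sigma^k)$, which is possible because $R_K(\sigma^k)>0$. We check the condition of Lemma 3.2(b).

- At open decisions, it follows from continuity of regret.
- At reports, all moves have the same value.
- At advisors and copies, it follows from F1, F2, and the condition on $\sigma^k$. The move $!$ does not affect the regrets, since $t_K^k\le R_K(\sigma^k)\le V_K(\sigma^k)$.
- At $Y_{\theta b}$, the regret of 0 is $w_L[L]\max(0,\theta-\sigma_L(b))$, evaluated at $\tau^k$. The reach is at least a positive constant times $[L]$, and $\theta$ has a nonpositive limit. So the ratio tends to 0.

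Thus $\tau$ is sequential.

**Quasi-perfect equilibrium.** Let $\mathcal G$ be finite, and take $\sigma^k$ as in Lemma 3.2(c). Define $\tau^k$ as above. For large $k$, the moves that $\tau$ uses at decisions other than labels have zero regret under $\tau^k$. For reports, advisors, and copies, this follows as before. Testers and flags have strict preferences in the limit. For the switches $Y$, every floor has a strictly negative limit.

To handle the labels, we adjust the flags, treating each label before those in its past. For $m\in S_K$, let $q_m^k$ be the value of $m$ at $K$ under $\tau^k$, omitting the penalty at $K$ itself. Then $q_m^k\to0$. Set

$$\tau^k_{F_{Km}}(1)=\frac1k+\frac{q^k_m-\min_{b\in S_K}q^k_b}{w_K}\qquad(m\in S_K).$$

These numbers are positive and tend to 0, so the adjusted profiles still converge to $\tau$. All moves in $S_K$ now have the same value, which tends to 0. The values of the other moves tend to $-w_K$.

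The adjustment changes values only at $K$ and at labels in its past. After all labels have been treated, every move used by $\tau$ has zero regret under $\tau^k$ for large $k$. So $\tau$ is quasi-perfect. ∎

### Proof of Theorem 5.1

**Part (a).** The case $n=1$ was treated above. Let $n\ge3$. Make each label $K$ a decision whose past is the final segment of $s(K)$ with view $\Gamma_K$. Brackets now refer to these shorter pasts.

By P3, the entries of a record with a given view are consecutive. Hence, up to terms independent of $\sigma_{i,\Gamma'}$, player $i$'s expected payoff in her view $\Gamma'$ is a finite sum of monomials $c\,y_0y_1\cdots y_p$. Here $y_0$ is a bracket of $\sigma_{i,\Gamma'}$, and $y_1,\dots,y_p$ are brackets of other local strategies.

A *register* is a switch $X$ with content $\rho=3[X1]-1$. It has a target $v\in[0,1]$. The target is the constant 1, a bracket, the content of an earlier register, or a product of two such quantities with different owners. The register is checked by a switch $Y$, whose owner owns neither $X$ nor a factor of $v$. Pay

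$$(v-\rho)[Y1]\ \text{ to the owner of }Y,\qquad \big([Y1]-\tfrac12\big)[X1]\ \text{ to the owner of }X.$$

Suppose that both switches are optimal. If $\rho<v$, then $Y$ plays 1, so $X$ plays 1 and $\rho=2$, a contradiction. If $\rho>v$, we similarly get $\rho=-1$. Thus $\rho=v$. Then $X$ is mixed, which forces $[Y1]=1/2$. Conversely, these values make both switches optimal.

With three players, we can copy a quantity to any player and multiply quantities held by different players. So a chain of $O(p+1)$ registers stores $y_1\cdots y_p$ as the content $\rho$ of a register not owned by $i$. Do this for every monomial, and pay $i$ the amount $c\,y_0\rho$. Give each pair $(i,\Gamma')$ a positive weight so that the coefficients are summable, and add a term $0\cdot[Km]$ for each label and move.

Each player's payoff is now a sum of parts that involve disjoint sets of her own decisions: one part for each of her switches, and one for each of her local strategies. A profile is a Nash equilibrium iff every part is maximized.

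By induction along each chain, the conditions on the switches determine them uniquely from $\sigma$. With the switches held at these values, the part for $\sigma_{i,\Gamma'}$ is a positive affine transformation of $i$'s expected payoff in $\Gamma'$. So restriction is the required bijection. For finite $\mathcal G$, there are polynomially many terms.

**Part (b).** Take the game of the introduction. Let $\Gamma^m$ be the full tree and $\Gamma^0$ the tree without $D$. In $\Gamma^0$, every mover has view $\Gamma^0$. In $\Gamma^m$, player 1 has view $\Gamma^m$ after $R$, and all other movers have view $\Gamma^0$. Each mover is aware of exactly the histories of her view.

Let $x_s$ be the strategy of player 1 that plays $R$ with probability $s$ and then plays $U$. For $t\in[0,1/2]$, let $y_t$ give probabilities $(t,t,1-2t)$ to $(\ell,u,d)$. Player 2 is always indifferent, and against $y_t$ so is player 1 at her first move. Hence

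$$(x_s,y_t)\text{ is a generalized Nash equilibrium iff }s=0\text{ or }t\ge1/3.\tag{5}$$

Suppose that restriction is a bijection for some finite extension. The set of behavioral Nash equilibria of the extension is compact, so the inverse of restriction is continuous. Call this inverse the *lift*.

Divide the equilibria of the extension into finitely many classes, according to which brackets $[Em]$ are positive and which regrets are zero. By Lemma 3.2(a), if $(\xi,\zeta)$ and $(\xi',\zeta')$ are in the same class, then $(\xi',\zeta)$ is an equilibrium. If $\xi$ and $\xi'$ also have the same restriction, injectivity gives $\xi=\xi'$.

Thus, for fixed $s$, player 1's component of the lift of $(x_s,y_t)$ takes finitely many values. It is continuous on the interval of values of $t$ allowed by (5), so it is constant. The same argument applies to player 2 for fixed $t$. We can therefore write the lift as $(\xi_s,\zeta_t)$.

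Now represent strategies by their vectors of brackets, in which payoffs are bilinear. The vectors of player 2 that form an equilibrium with $\xi_0$ make up a convex set. Each of them gives positive weight to the past of player 2's label. Otherwise we could change his move there to $u$ without changing the vector, although $(x_0,u)$ is not a generalized Nash equilibrium.

For $\gamma\in[0,1]$, let $z_\gamma=(1-\gamma)\zeta_0+\gamma\zeta_{1/2}$. This vector forms an equilibrium with $\xi_0$. It restricts to $y_{t(\gamma)}$, where $t(\gamma)$ is continuous and $t(1)=1/2$. By injectivity, $z_\gamma$ is the vector of $\zeta_{t(\gamma)}$. For $\gamma$ near 1 we have $t(\gamma)\ge1/3$, so $z_\gamma$ also forms an equilibrium with $\xi_1$.

Writing $\tilde u_i$ for expected payoffs in the extension, it follows that the affine functions

$$\gamma\mapsto \tilde u_1(\xi_1,z_\gamma)-\tilde u_1(\xi_0,z_\gamma),\qquad \gamma\mapsto \tilde u_2(\xi_1,z_\gamma)-\max_z\tilde u_2(\xi_1,z)$$

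vanish near 1. They therefore vanish at 0 as well. Since $\xi_0$ is a best response to $\zeta_0$, this shows that $(\xi_1,\zeta_0)$ is a Nash equilibrium. It restricts to $(x_1,y_0)$, contradicting (5). ∎
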